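# Polynomial chaos expansions of Cholesky factors in stochastic BDDC algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The collocation version of the stochastic BDDC algorithm of Tu and Zhang replaces subdomain Cholesky factors by their Polynomial Chaos (PC) expansions. We ask whether the degree $d$ must grow as the mesh is refined, and whether the elimination order matters. We consider two-dimensional lognormal problems with a fixed number of Dini continuous local Karhunen–Loève modes, whose oscillation on a subdomain is $\omega>0$. The expansions are shown to converge like $e^{-\tau\sqrt d}$ in the energy norm for every $\tau<\pi/\omega$, uniformly in the mesh size and over **all** elimination orders. On an interior subdomain, no larger exponent holds with this uniformity, whatever the modes. Condition number estimates for the preconditioner follow. Some regularity is necessary: the rate can fail when the square Dini condition is violated, and for some continuous modes and a standard ordering, no fixed degree gives any accuracy on fine meshes.

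## 1 Introduction

Sampling methods for elliptic equations with random coefficients solve a new linear system for each sample, and rebuilding the preconditioner every time is expensive. Domain decomposition offers a remedy. Each subdomain matrix depends essentially on a few local random variables, so it can be approximated offline by a Polynomial Chaos (PC) expansion. Schur complements were treated this way in [5]. Reis, Le Maître, Congedo and Mycek [14] expanded factors of the local matrices, which preserves positivity.

Tu and Zhang [17] brought these ideas to balancing domain decomposition by constraints (BDDC). Their stochastic collocation (SC) construction expands the Cholesky factor of each subdomain matrix. Their analysis is written for the alternative Galerkin construction. It keeps the mesh fixed and lets the degree tend to infinity, without a rate. Yet in their experiments, SC with a fixed degree works about equally well on every mesh tested.

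This behavior does not follow from the usual theory. Subdomain inverses are holomorphic in the random variables, with mesh-independent bounds, by the Lax–Milgram lemma; see [1]. A Cholesky factor $R$ is more delicate. Its relative derivative $\dot RR^{-1}$ is a triangular part of $R^{-T}\dot AR^{-1}$, and for general matrices of order $n$ this costs a factor $\log n$ [7, 8]. The Gohberg–Krein theory [11] gives bounded factors in every order for suitable compact perturbations, but a change of the diffusion coefficient is not a compact perturbation. See [2] for recent work on the stability of such factorizations.

In this paper, we ask whether the PC expansion of the Cholesky factor converges uniformly in the mesh size, in whichever order the solver eliminates the nodes. The answer is yes if the finitely many local modes are Dini continuous. This covers the covariance used in [17] and all Matérn covariances.

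The main step is a bound on the Cholesky factor for complex coefficients that holds in every order (Theorem 4.5). It gives a root-exponential rate (Theorem 5.3), whose exponent is exact for the worst mesh and order on an interior subdomain (Theorem 5.4). It also gives a condition number estimate for the SC preconditioner (Theorem 5.5). The degree sufficient for that estimate depends on the mesh size only through $\log\log(H/h)$. After a small change in the algorithm, it does not depend on the mesh size at all.

Continuity of the modes is not enough (Theorems 6.1 and 6.3). For the moduli $(\log 1/t)^{-s}$, the uniform rate holds if $s>1$ and can fail if $s\le 1/2$. We do not settle the remaining range. The counterexamples borrow ideas from the theory of singular elliptic measures [3, 9].

Sections 2 and 3 describe the problem and the algorithms. Section 4 treats complex coefficients, and Section 5 analyzes the PC approximations and the preconditioners. The counterexamples are in Section 6.

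## 2 A lognormal elliptic equation and its subdomain matrices

Let $Z$ be a centered Gaussian field on $\Omega=(0,1)^2$, and consider
$$-\nabla\cdot(e^{Z}\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$
We divide $\Omega$ into $N=H^{-2}$ squares $\Omega^{(i)}$. We use piecewise linear elements on a shape-regular, quasi-uniform mesh of size $h$ that resolves these squares. The nodal interpolant is denoted by $I_h$.

On $\Omega^{(i)}$, write the first $m$ terms of the local Karhunen–Loève (KL) expansion of $Z$ as $b(x)\cdot\xi$. Here $b=b^{(i)}$ collects the modes, scaled by the square roots of their eigenvalues, and $\xi=\xi^{(i)}\sim N(0,I_m)$. The vectors $\xi^{(i)}$ of different subdomains may be dependent. The truncation error is
$$e_{KL}=\max_i\|Z-b^{(i)}\cdot\xi^{(i)}\|_{L^\infty(\Omega^{(i)})}.$$
When working on one subdomain, we drop the index $i$ and rescale it to $Q=(0,1)^2$. This does not change the stiffness matrices.

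**Assumption 2.1.** On every rescaled subdomain, $|b|\le\sigma$ and $|b(x)-b(y)|\le\mu(|x-y|)$, where $\mu$ is nondecreasing and satisfies the Dini condition
$$\int_0^1\frac{\mu(t)}{t}\,dt<\infty. \tag{2.1}$$

Put $\omega=\max_{x,y}|b(x)-b(y)|$, and assume $\omega>0$. In statements about all subdomains, $\omega$ is the largest of these numbers.

Since $|b(x)-b(y)|^2\le \mathbb E(Z(x)-Z(y))^2$, Assumption 2.1 holds for every Hölder continuous covariance. For the covariance $\sigma^2\exp(-|x-y|^2/l)$ of [17], we have $\omega\le 2\sigma H/\sqrt l$.

Let $A(\xi)$ be the subdomain matrix of the bilinear form
$$a(u,v)=\int_Q\kappa\,\nabla u\cdot\nabla v,\qquad \kappa=e^{b\cdot\xi}.$$
We identify finite element functions with their nodal vectors, and $|\cdot|$ is the Euclidean norm. For a matrix $X$ acting on such functions, $\|X\|_E$ is the smallest constant with
$$|Xu|\le\|X\|_E\,\|\nabla u\|_{L^2(Q)}\quad\text{for all }u .$$
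Constants $C$ never depend on $h$, $N$, $d$ or the elimination order.

## 3 BDDC algorithms with stochastic collocation

The primal nodes, with index $c$, are the subdomain vertices not on $\partial\Omega$. The other free nodes have index $r$ and are numbered in any order. Write
$$A=F^TF,\qquad F=\begin{bmatrix}R_{rr}&R_{rc}\\0&H_\Pi\end{bmatrix}.$$
Here $R_{rr}$ is the upper triangular Cholesky factor of $A_{rr}$, and
$$R_{rc}=R_{rr}^{-T}A_{rc},\qquad H_\Pi=S_\Pi^{1/2},\qquad S_\Pi=A_{cc}-A_{cr}A_{rr}^{-1}A_{rc}.$$

Let $S_\Gamma$ be the global interface Schur complement for the coefficient $e^Z$. Let $\widetilde W$ be the space of subdomain functions that agree at the primal nodes. The exact BDDC preconditioner is
$$M^{-1}=B_D^T\widetilde A^{-1}B_D. \tag{3.1}$$
The matrix $\widetilde A$ is assembled on $\widetilde W$ from the subdomain matrices for $e^Z$. The operator $B_D$ distributes an interface vector to the subdomains with the chosen scaling, and puts zeros at the interior nodes.

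Let $\psi_\alpha$ be the orthonormal Hermite polynomials. For a matrix function $X(\xi)$, put $X_\alpha=\mathbb E(X\psi_\alpha)$ and
$$X_d=\sum_{|\alpha|\le d}X_\alpha\psi_\alpha .$$
Unless stated otherwise, the coefficients of $X_d$ may also be computed by the tensor Gauss–Hermite rule with $q>d$ points in each variable.

The SC preconditioner $\widehat M$ of [17, Section 4.2.2] is built from $R_{rr,d}$, $A_{rc,d}$ and $H_{\Pi,d}$. Equivalently, it is (3.1) with each subdomain matrix replaced by $\widehat F^T\widehat F$, where
$$\widehat F=\begin{bmatrix}R_{rr,d}&R_{rr,d}^{-T}A_{rc,d}\\0&H_{\Pi,d}\end{bmatrix}. \tag{3.2}$$
We also consider the variant that expands $R_{rc}$ in place of $A_{rc}$:
$$\widehat F=F_d. \tag{3.3}$$
On an interior subdomain, $F_d$ annihilates constants. The importance of this null space property for inexact BDDC was pointed out by Dohrmann [6].

## 4 Cholesky factors with complex coefficients

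This section is deterministic.

**Assumption 4.1.** We have $\kappa=\rho e^{i\vartheta}$, where $\rho$ is measurable,
$$1\le\rho\le\Lambda,\qquad |\vartheta|\le\vartheta_0<\pi/2,$$
and $\vartheta$ has a modulus of continuity $\mu$ satisfying (2.1).

Here the constants depend only on $\vartheta_0$, $\mu$ and the shape regularity. We track the dependence on $\Lambda$, because lognormal coefficients have unbounded contrast.

Number all nodes of $\overline Q$ as $1,\dots,n$, in any order. Let $W_k$ be the complex span of the first $k$ basis functions. We first add a rank-one term to the form. With $\ell(u)=\int_Qu$, define
$$\tilde a(u,v)=a(u,v)+\ell(u)\ell(v),\qquad (u,v)=\int_Q\rho\,\nabla u\cdot\nabla\bar v+\ell(u)\ell(\bar v),$$
and let $\|u\|^2=(u,u)$. Then
$$|\tilde a(u,v)|\le\|u\|\|v\|,\qquad \operatorname{Re}\tilde a(u,\bar u)\ge\cos\vartheta_0\,\|u\|^2,\qquad \|u\|_{H^1}\le C\|u\|. \tag{4.1}$$

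The leading minors of the matrix of $\tilde a$ are therefore nonzero. So this matrix factors as $\tilde R^T\tilde R$, with $\tilde R$ upper triangular and no complex conjugation. Let $\chi_j\in W_j$ be the $j$th column of $\tilde R^{-1}$. We have
$$\tilde a(\chi_j,\chi_k)=\delta_{jk},\qquad(\tilde Ru)_j=\tilde a(u,\chi_j).$$
Modulo $W_{j-1}$, the function $\bar\chi_j$ is a unimodular multiple of $\chi_j$. Hence $|\tilde a(\chi_j,\bar\chi_j)|=1$, and
$$\|\chi_j\|^2\le1/\cos\vartheta_0. \tag{4.2}$$
For an interval $J$ of indices, let $Y_J=\operatorname{span}\{\chi_j:j\in J\}$.

**Lemma 4.2.** *Let $w\in W_k$ and $w'\in Y_{\{k+1,\dots,n\}}$. Then*
$$|(w',w)|\le\varepsilon\,\|w\|\|w'\| \tag{4.3}$$
*with $\varepsilon=\sin\vartheta_0$. If $\sqrt\Lambda\,\|w\|_{L^2}\le\delta\|w\|$ for some $\delta\in(0,1]$, then (4.3) also holds with $\varepsilon=C(\mu(\delta)+\delta)$.*

*Proof.* For $v\in W_k$ we have $\tilde a(w',v)=0$. Thus
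$$(w',w)=\int_Q\rho\,\nabla w'\cdot(\nabla\bar w-e^{i\vartheta}\nabla v)+\ell(w')\,\ell(\bar w-v). \tag{4.4}$$
The choice $v=\cos\vartheta_0\,\bar w$ gives the first claim, since $|1-e^{is}\cos\vartheta_0|\le\sin\vartheta_0$ for $|s|\le\vartheta_0$.

For the second claim, extend $\vartheta$ to the plane by the nearest point projection onto $\overline Q$. Mollifying $e^{-i\vartheta}$ at radius $\delta$ gives a function $g$ with
$$|g|\le1,\qquad|g-e^{-i\vartheta}|\le\mu(\delta),\qquad|\nabla g|\le C\mu(\delta)/\delta .$$
Take $v=I_h(g\bar w)$. This function lies in $W_k$ for every ordering.

For a point $x$ in a triangle $T$, the function $v-g(x)\bar w$ is affine on $T$. Its nodal values are at most $\operatorname{diam}(T)\|\nabla g\|_\infty\max_T|w|$ in modulus. By shape regularity,
$$\|\nabla v-g\nabla\bar w\|_{L^2}\le C\frac{\mu(\delta)}\delta\|w\|_{L^2},\qquad\|v\|_{L^2}\le C\|w\|_{L^2}.$$
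Inserting these bounds in (4.4) proves the claim. $\square$

Let $J_1,\dots,J_p$ be disjoint intervals in increasing order, and let $w_j\in Y_{J_j}$. Suppose that (4.3) holds with the same $\varepsilon$ at every step of a repeated bisection of the list $w_1,\dots,w_p$. Then
$$\Big\|\sum_jw_j\Big\|^2\le(1+\varepsilon)^{\lceil\log_2p\rceil}\sum_j\|w_j\|^2. \tag{4.5}$$
In particular, the factor can always be taken to be $2p^\gamma$, where $\gamma=\log_2(1+\sin\vartheta_0)<1$. This is the classical estimate for Schauder bases from [12]. By itself it gives only a bound that grows like a power of $n$.

Call an interval $J$ *$\delta$-small* if $\sqrt\Lambda\,\|w\|_{L^2}\le\delta\|w\|$ for all $w\in Y_J$.

**Lemma 4.3.** *For $0<\delta\le1$, every interval can be split into at most $(2\Lambda/\delta)^C$ intervals, each of which is a singleton or $\delta$-small.*

*Proof.* Remove the shortest initial interval that is not $\delta$-small, and repeat as long as possible. Suppose this removes $J_1,\dots,J_p$. Each $J_j$ consists of a small or empty interval followed by a singleton. What remains at the end is small or empty. So there are at most $2p+1$ pieces, and it suffices to bound $p$.

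Put $\delta'=\delta/\sqrt\Lambda$. Choose $w_j\in Y_{J_j}$ with $\|w_j\|=1$ and $\|w_j\|_{L^2}>\delta'$. Let $P$ be the $L^2$ projection onto piecewise constants on a square grid. By (4.1) and the Poincaré inequality, the grid can be chosen so that $P$ has rank at most $C\delta'^{-2}$ and $\|Pw_j\|_{L^2}\ge\delta'/2$ for all $j$.

For each unit vector $e$ of $L^2(Q)$, (4.1) and (4.5) give
$$\sum_j|(w_j,e)_{L^2}|^2\le\sup_{|c|=1}\Big\|\sum_jc_jw_j\Big\|_{L^2}^2\le Cp^\gamma .$$
Summing over an orthonormal basis of the range of $P$, we obtain $p\,\delta'^2/4\le C\delta'^{-2}p^\gamma$. Since $\gamma<1$, the lemma follows. $\square$

**Lemma 4.4.** *For all $u\in W_n$, we have $|\tilde Ru|^2\le C\Lambda^C\|u\|^2$.*

*Proof.* Let $\delta_j=2^{-2^j}$. Split $\{1,\dots,n\}$ by Lemma 4.3 with $\delta=\delta_0$. Split each piece that is not a singleton again with $\delta=\delta_1$, and continue. The process ends with singletons, because no nonempty interval is $\delta$-small once $\delta$ is small enough.

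We apply (4.5) at every stage. The first splitting costs a factor at most $C\Lambda^C$. Inside a $\delta_j$-small interval, Lemma 4.2 allows $\varepsilon_j=C(\mu(\delta_j)+\delta_j)$. The next splitting has at most $(2\Lambda/\delta_{j+1})^C$ pieces, so it costs at most
$$\exp\big(C\varepsilon_j(2^j+\log\Lambda)\big).$$
Since $\int_{\delta_j}^{\sqrt{\delta_j}}dt/t=2^{j-1}\log2$, the Dini condition gives $\sum_j2^j\varepsilon_j\le C$. The product of all these factors is therefore at most $C\Lambda^C$. Together with (4.2), this yields
$$\Big\|\sum_jc_j\chi_j\Big\|^2\le C\Lambda^C|c|^2 .$$
Finally, $c^T\tilde Ru=\tilde a(u,\sum_jc_j\chi_j)$. Taking the supremum over $|c|=1$ proves the lemma. $\square$

It remains to remove the rank-one term. This needs care, because on functions that vanish only at the vertices, $\ell$ is not bounded by the energy uniformly in $h$.

The leading minors of order less than $n$ of the Neumann matrix of $a$ are nonzero. That matrix therefore equals $R^TR$, with $R$ upper trapezoidal of size $(n-1)\times n$. The rows of $R$ are unique up to sign.

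**Theorem 4.5.** *Under Assumption 4.1, for every ordering of the nodes,*
$$|Ru|\le C\Lambda^C\|\nabla u\|_{L^2}\qquad\text{for all }u\in W_n .$$

*Proof.* Let $x=\tilde Ru$ and $y=\tilde R1$. Since $\tilde a(u,1)=\ell(u)$, we have $y^Ty=1$ and $a(u,u)=x^Tx-(y^Tx)^2$. For $0\le k<n$, put
$$t_k=\sum_{j>k}y_j^2,\qquad T_k=\sum_{j>k}|y_j|^2,\qquad s_k=\sum_{j>k}y_jx_j,\qquad S_k=\sum_{j>k}|y_jx_j| .$$
The function $z=\sum_{j>k}y_j\chi_j$ satisfies $1-z\in W_k$. Hence $z\ne0$ and $\bar z-z\in W_k$, so that $t_k=\tilde a(z,\bar z)$. By (4.1) and Lemma 4.4,
$$0<T_k/K\le|t_k|\le T_k,\qquad K=C\Lambda^C. \tag{4.6}$$

We now use the usual formula for a rank-one modification [10]. Telescoping the quantities $\sum_{j>k}x_j^2-s_k^2/t_k$ gives
$$x^Tx-\frac{s_0^2}{t_0}=\sum_{k=1}^{n-1}\frac{t_k}{t_{k-1}}\Big(x_k-\frac{y_ks_k}{t_k}\Big)^2. \tag{4.7}$$
The left side is $a(u,u)$, and the $k$th term on the right depends only on $u_k,\dots,u_n$. By uniqueness, that term is $(Ru)_k^2$. From (4.6),
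$$|(Ru)_k|^2\le2K|x_k|^2+2K^2\frac{|y_k|^2S_k^2}{T_kT_{k-1}} .$$

Identity (4.7) also holds for the vectors $(|x_j|)$ and $(|y_j|)$, and its left side is then at most $|x|^2$. The triangle inequality gives
$$\sum_k\frac{|y_k|^2S_k^2}{T_kT_{k-1}}\le4|x|^2.$$
Thus $|Ru|\le C\Lambda^C\|u\|$. Taking $x=y$ in the terms of (4.7) shows that $R1=0$, so we may replace $u$ by $u-\ell(u)$. $\square$

## 5 Analysis of the stochastic BDDC algorithms

Assumption 2.1 holds throughout this section. The constants may depend on $m,\sigma,\mu,\omega,\tau$ and the mesh regularity.

### 5.1 Convergence of the PC approximations

**Lemma 5.1.** *The matrix $F$ extends holomorphically to $\{\xi+i\eta:|\eta|<\pi/\omega\}$. For $|\eta|\le\tau<\pi/\omega$,*
$$\|F(\xi+i\eta)\|_E\le Ce^{C|\xi|}.$$

*Proof.* Let $\zeta=\xi+i\eta$, and let $\phi$ be the midpoint of the range of $b\cdot\eta$. The coefficient $e^{\sigma|\xi|-i\phi}e^{b\cdot\zeta}$ satisfies Assumption 4.1 with $\Lambda=e^{2\sigma|\xi|}$, $\vartheta_0=\omega\tau/2$ and modulus $\tau\mu$.

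The pivots of $A_{rr}$ thus have no zeros in the tube. The tube is convex, so their square roots extend holomorphically. Number the $r$ nodes first. Then $[R_{rr}\ R_{rc}]$ is a submatrix of the factor $R$ of the Neumann matrix, and Theorem 4.5 gives the bound for these blocks.

The kernel of $S_\Pi(\zeta)$ consists of the constants on an interior subdomain and is trivial otherwise. On its orthogonal complement, $S=e^{-i\phi}S_\Pi(\zeta)$ has positive definite Hermitian part. There we set
$$H_\Pi(\zeta)=e^{i\phi/2}S^{1/2},\qquad S^{1/2}=\frac1\pi\int_0^\infty t^{-1/2}S(t+S)^{-1}dt ,$$
and we set $H_\Pi=0$ on the kernel. Small changes of $\phi$ do not change $H_\Pi(\zeta)$, so it is holomorphic. Since $\|S(t+S)^{-1}\|_2\le\min(1,\|S\|_2/t)$, Céa's lemma gives
$$\|H_\Pi(\zeta)\|_2^2\le C\|S_\Pi(\zeta)\|_2\le Ce^{C|\xi|}\|S_\Pi(0)\|_2 .$$
All nonzero eigenvalues of $S_\Pi(0)$ are comparable to $(1+\log(H/h))^{-1}$. This follows from the discrete Sobolev inequality [16] in one direction, and from logarithmic cutoff functions at the vertices in the other. Hence
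$$|H_\Pi(\zeta)u_c|^2\le Ce^{C|\xi|}\,\bar u_c^TS_\Pi(0)u_c\le Ce^{C|\xi|}\|\nabla u\|_{L^2}^2.\qquad\square$$

The next lemma is a multivariate form of a classical result of Hille; see [18] for the univariate theory. We use the inequality $|\psi_\alpha(\xi)|\le e^{|\xi|^2/4}$ for real $\xi$ [13].

**Lemma 5.2.** *Let $X$ take values in a finite-dimensional normed space. Suppose that $X$ is holomorphic near $\{|\eta|\le\tau_1\}$ and that $\|X(\xi+i\eta)\|\le Ke^{K|\xi|}$ on this set. Then, for $0<\tau<\tau_1$,*
$$\sum_{|\alpha|>d}\|X_\alpha\|\le Ce^{-\tau\sqrt d},\qquad\|X(\xi)-X_d(\xi)\|\le Ce^{|\xi|^2/4-\tau\sqrt d},$$
*where $C$ depends only on $K,m,\tau,\tau_1$.*

*Proof.* The generating function of the Hermite polynomials gives
$$G(z):=\sum_\alpha\frac{X_\alpha z^\alpha}{\sqrt{\alpha!}}=(2\pi)^{-m/2}\int_{\mathbb R^m}X(\xi)\,e^{-(\xi-z)\cdot(\xi-z)/2}\,d\xi .$$
For $z=x+iy$ with $y\neq0$, shift the contour by $i\tau_1y/|y|$. We obtain, for all $z$ by continuity,
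$$\|G(z)\|\le Ce^{K|x|+|y|^2/2-\tau_1|y|}\le Ce^{|z|^2/2-\tau_1|z|}.$$
Cauchy's estimate with radii $\sqrt{\alpha_j}$ and Stirling's formula now give
$$\|X_\alpha\|\le C(1+|\alpha|)^{m/4}e^{-\tau_1\sqrt{|\alpha|}}. \tag{5.1}$$
This proves both claims for exact coefficients.

Let $\mathcal Q$ be the quadrature rule and let $|\alpha|\le d$. The rule integrates $\psi_\alpha\psi_\beta$ exactly unless $|\beta|>q$. In one variable, its nodes satisfy $\xi^2\le4q$, and it does not overestimate any even moment. Therefore
$$\mathcal Q(e^{\xi^2/2})\le e^2\,\mathbb E\,e^{(1-1/q)\xi^2/2}=e^2\sqrt q.$$
In $m$ variables this gives $|\mathcal Q(\psi_\alpha\psi_\beta)|\le Cq^{m/2}$, and so
$$\|\mathcal Q(X\psi_\alpha)-X_\alpha\|\le C\sum_{|\beta|>d}|\beta|^{m/2}\|X_\beta\|.$$
Sum over $|\alpha|\le d$ and use (5.1). The polynomial factors are absorbed because $\tau<\tau_1$. $\square$

The two lemmas together give our convergence theorem.

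**Theorem 5.3.** *Under Assumption 2.1, for every $0<\tau<\pi/\omega$, every mesh size and every elimination order,*
$$\|F(\xi)-F_d(\xi)\|_E\le Ce^{|\xi|^2/4-\tau\sqrt d}\qquad(\xi\in\mathbb R^m,\ d\ge0).$$

### 5.2 Optimality of the exponent

Fix an interior subdomain and a sequence of meshes with $h\to0$. Define
$$e_d=\sup_{h,\ \text{orderings}}\ \inf_{\deg P\le d}\big(\mathbb E\|R_{rr}-P\|_E^2\big)^{1/2},$$
where $P$ ranges over matrix polynomials in $\xi$.

**Theorem 5.4.** *For every nonconstant $b$ satisfying Assumption 2.1,*
$$\limsup_{d\to\infty}\frac{\log e_d}{\sqrt d}=-\frac\pi\omega .$$

*Proof.* Lemmas 5.1 and 5.2 give the upper bound. For the lower bound, suppose that $e_d\le Ce^{-\tau\sqrt d}$ with $\tau>\pi/\omega$.

By orthogonality, $\|R_{rr,\alpha}\|_E\le e_{|\alpha|-1}$ for $\alpha\ne0$. The coefficient of $z^k$ in the univariate polynomial $\psi_j$ is at most $j^{k/2}/k!$ in modulus. Hence $|\psi_\alpha(\zeta)|\le e^{\sqrt{|\alpha|}\,|\zeta|}$, and the PC series converges in the complex ball $|\zeta|<\tau$. So there is one constant $K$ such that
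$$\|R_{rr}(i\eta)\|_E\le K\quad\text{for all }|\eta|<\pi/\omega,\text{ all meshes and all orderings.} \tag{5.2}$$

Let $\kappa=e^{ib\cdot\eta}$, and write $\kappa_\pm=\kappa(p_\pm)$ for two points $p_\pm\in Q$. We can choose $p_\pm$ and $|\eta|<\pi/\omega$ so that $\eta\cdot(b(p_+)-b(p_-))$ is arbitrarily close to $\pi$. The number
$$s=\kappa_+^{-1}+\kappa_-^{-1}$$
is then nonzero and arbitrarily small. We shall prove that $K^2\ge1/|s|$, which is a contradiction. From now on, $p_\pm$ and $\eta$ are fixed, and constants may depend on them.

For small $r$ and large $L$, let
$$\lambda_\pm(x)=\min\Big\{L,\ \log^+\frac r{|x-p_\pm|}\Big\},\qquad\text{so that }\|\nabla\lambda_\pm\|_{L^2}^2=2\pi L.$$
Let $V\subset H^1(Q)$ consist of the functions that vanish on the two discs $|x-p_\pm|\le re^{-L}$. The functions
$$w=\lambda_+/\kappa_+-\lambda_-/\kappa_-,\qquad u=s\lambda_+-L/\kappa_-$$
agree on these discs. A rotation of $a$ is coercive, so there is a unique $w^*\in u+V$ with $a(w^*,v)=0$ for all $v\in V$.

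Points have zero capacity. Thus there are finite element functions $u_h$, vanishing at the vertices, that converge to $u$ in $H^1$. Let $U$ be the set of $r$ nodes whose basis functions lie in $V$. Their spans approximate every element of $V$. Number the nodes of $U$ first.

The sum $\sum_{j\notin U}(R_{rr}u_h)_j^2$ is then the Schur complement form of $u_h$ after elimination of $U$. By Céa's lemma, it converges to $a(w^*,w^*)$. Hence (5.2) gives
$$|a(w^*,w^*)|\le K^2\|\nabla u\|_{L^2}^2=2\pi LK^2|s|^2. \tag{5.3}$$

On the other hand, let $v\in V$, and let $v_\pm$ be its means over the circles $|x-p_\pm|=r$. Then
$$a(w,v)=2\pi(v_--v_+)+O\big(\mu(r)\sqrt L\big)\|\nabla v\|_{L^2},\qquad|v_--v_+|\le C_r\|\nabla v\|_{L^2}.$$
It follows that $\|\nabla(w^*-w)\|_{L^2}\le C_r+C\mu(r)\sqrt L$. Also, $a(w,w)=2\pi L\,(s+O(\mu(r)))$.

Divide (5.3) by $2\pi L$, let $L\to\infty$, and then let $r\to0$. We get $|s|\le K^2|s|^2$, as claimed. $\square$

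### 5.3 Condition number estimates

**Theorem 5.5.** *Let Assumption 2.1 hold, and let $0<\tau<\pi/\omega$ and $0<\epsilon\le1/2$. Put*
$$\nu=N\Big(1+\log\frac Hh\Big)\ \text{ for the algorithm (3.2)},\qquad \nu=1\ \text{ for the variant (3.3)}.$$
*For any elimination orders, outside an event of probability at most*
$$C\epsilon^{-2}\,\nu N\,e^{-2\tau\sqrt d},$$
*the preconditioner $\widehat M$ is well defined and positive definite, and*
$$\operatorname{cond}(\widehat M^{-1}S_\Gamma)\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2e^{2e_{KL}}\operatorname{cond}(M^{-1}S_\Gamma).$$

*Proof.* Fix $\tau_1\in(\tau,\pi/\omega)$ and let $T=\max_i|\xi^{(i)}|$. We write $\delta$ for quantities of the form $Ce^{T^2/4+CT-\tau_1\sqrt d}$. On each subdomain, $\|\nabla u\|_{L^2}\le e^{\sigma T/2}|Fu|$. Theorem 5.3 therefore gives
$$|(F_d-F)u|\le\delta|Fu|. \tag{5.4}$$

Next consider (3.2), and suppose that $\delta\le1/2$. By (5.4), $R_{rr,d}=(I+X)R_{rr}$ with $\|X\|_2\le\delta$. Thus
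$$R_{rr,d}^{-T}A_{rc,d}=(I+X)^{-T}\big(R_{rc}+R_{rr}^{-T}(A_{rc,d}-A_{rc})\big).$$
The vertex basis functions have bounded Dirichlet energy. So $\|R_{rc}\|_2\le Ce^{CT}$ and $\|R_{rc,d}-R_{rc}\|_2\le\delta$. For the same reason, Lemma 5.2 applies to the entire function $R_{rr}(0)^{-T}A_{rc}(\zeta)$, and it gives $\|R_{rr}^{-T}(A_{rc,d}-A_{rc})\|_2\le\delta$. Consequently,
$$|(\widehat F-F)u|\le\delta\,(|Fu|+|u_c|).$$
For $u\in\widetilde W$, the discrete Sobolev inequality and the Friedrichs inequality on the grid of vertices give
$$\sum_i|u_c^{(i)}|^2\le CH^{-2}\Big(1+\log\frac Hh\Big)\sum_i\|\nabla u^{(i)}\|_{L^2}^2 .$$

For both algorithms, we have now shown that
$$\sum_i|(\widehat F^{(i)}-F^{(i)})u^{(i)}|^2\le\nu\delta^2\sum_i|F^{(i)}u^{(i)}|^2 .$$
If $\sqrt\nu\,\delta\le\epsilon$, the matrix assembled from the $\widehat F^T\widehat F$ lies between $(1-\epsilon)^2e^{-e_{KL}}\widetilde A$ and $(1+\epsilon)^2e^{e_{KL}}\widetilde A$. By (3.1), this proves the estimate.

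Finally, let $p=2\tau/\tau_1<2$. Then $\mathbb E\,e^{p(T^2/4+CT)}\le CN$. Markov's inequality with exponent $p$ gives the stated bound on the probability that $\sqrt\nu\,\delta>\epsilon$. $\square$

For fixed $\epsilon$ and a failure probability $\varrho\le1/2$, a degree $d=O(\log^2(N/\varrho))$ therefore suffices for (3.3) on every mesh.

## 6 Counterexamples for less regular modes

We take $m=1$, an interior subdomain, and a sequence of meshes with $h\to0$. Let $\Sigma=(0,1)\times\{0\}$ be the bottom side of $Q$. We call an ordering *consecutive* if it takes the interior nodes first, in any order, then the nodes of $\Sigma$ from left to right, and then the rest. Fix such an ordering on each mesh.

For $0\le t\le1$, let $V_t$ be the space of real $H^1(Q)$ functions whose trace vanishes outside $(0,t)\times\{0\}$. The nodes whose basis functions lie in $V_t$ form an initial segment $U(t)$ of the ordering. As $h\to0$, their spans approximate every element of $V_t$.

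### 6.1 Failure of the rate without the square Dini condition

**Theorem 6.1.** *Let $\mu$ be a concave modulus of continuity with $\int_0^1\mu(t)^2\,dt/t=\infty$. There is a mode $b$ with modulus $\mu$ such that, for consecutive orderings,*
$$\sup_h\ \inf_{\deg P\le d}\big(\mathbb E\|R_{rr}-P\|_E^2\big)^{1/2}\quad\text{is not }O(d^{-2}).$$

*Proof.* Suppose that this rate holds for a mode $b$. Since $\psi_j'=\sqrt j\,\psi_{j-1}$, termwise differentiation shows that $\|R_{rr}'(0)\|_E$ is bounded uniformly in $h$.

Fix a smooth load $f$, with load vector $f_h$. Let $G_t\in V_t$ be the solution for $\kappa=1$, and let $G_{t,h}$ be its Galerkin approximation. Then
$$\frac d{d\xi}\Big|_{\xi=0}\sum_{j\in U(t)}(R_{rr}^{-T}f_h)_j^2=-\int_Qb\,|\nabla G_{t,h}|^2 .$$
By the Cauchy–Schwarz inequality, the variation in $t$ of the left side is at most $2\|R_{rr}'(0)\|_E\|\nabla G_1\|_{L^2}^2$. Letting $h\to0$, we find that
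$$\Phi(t)=\int_Q b\,|\nabla G_t|^2$$
has bounded variation. We now choose $b$ and $f$ for which this is false.

Map $Q$ conformally onto the upper half plane, sending the corner $(0,0)$ to infinity. We use the coordinates $z=x+iy$ there, and $t$ now denotes the image of the point $(t,0)$. Then $G_t$ satisfies a Neumann condition on $(-\infty,t)$ and a Dirichlet condition on $(t,\infty)$.

Take for $f$ a radial bump of mass $2\pi$ and radius $1$ about $z_0=10i$. The map $\sqrt{z-t}$ and the method of images give, for $y\le1$,
$$|\nabla G_t(z)|^2=\frac{\Theta(z,t)}{|z-t|},\qquad\Theta(z,t)=\Big|\frac{w_0}{z-z_0}-\frac{\bar w_0}{z-\bar z_0}\Big|^2,\qquad w_0=\sqrt{z_0-t}.$$
The function $\Theta$ is smooth there, and $\Theta(t,t)>0$.

The image of $\Sigma$ is a half-line. Choose an interval $I$ in it of length greater than $2\pi$. Let $\chi$ be a smooth cutoff, compactly supported in that half-line and equal to $1$ near $I$. Let $0\le\varphi\in C_c^\infty(1,2)$ be nonzero, and put
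$$b=c\,\chi(x)\sum_{k\ge1}\mu(2^{-k})\cos(2^kx)\,\varphi(2^ky).$$
The terms have disjoint supports. By concavity, $\mu(2^{-k})\min(1,2^ks)\le\mu(s)$. So for small $c>0$, the function $b$ has modulus $\mu$ on $Q$.

Let $\chi_0$ be an even smooth cutoff equal to $1$ near $0$. For $t\in I$, the kernel
$$\frac{\chi(x)\Theta(z,t)-\chi_0(x-t)\Theta(t,t)}{|z-t|}$$
has $t$-derivative $O(|z-t|^{-1})$, which is locally integrable in $z$. Hence, up to a Lipschitz function on $I$,
$$\Phi(t)=c\,\Theta(t,t)\sum_kc_k\,\mu(2^{-k})\,2^{-k}\cos(2^kt).$$
Here, with $K_0$ the modified Bessel function,
$$c_k=\iint\frac{\chi_0(2^{-k}x)\cos x\ \varphi(y)}{\sqrt{x^2+y^2}}\,dx\,dy\ \longrightarrow\ 2\int\varphi(y)K_0(y)\,dy>0 .$$
A lacunary series is the Fourier series of a measure only if its coefficients are square summable [19, Chapter V]. Since $\sum_k\mu(2^{-k})^2=\infty$, the function $\Phi$ has unbounded variation. $\square$

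### 6.2 Failure of uniform convergence for continuous modes

Fix a real $u\in C^\infty(\overline Q)$ that vanishes near the other three sides but not identically on $\Sigma$. For a bounded, symmetric, uniformly positive matrix coefficient $K$, let
$$\mathcal E(t;K,u)=\min_{v\in u+V_t}\int_QK\nabla v\cdot\nabla v .$$
This is a nonincreasing function of $t$. For two such functions, define their Hellinger affinity
$$[\mathcal E,\mathcal F]=\inf_{j\ge0}\sum_{I}\sqrt{\Delta_I\mathcal E\ \Delta_I\mathcal F}.$$
The sum runs over the dyadic intervals of length $2^{-j}$, and $\Delta_I$ is the decrease over $I$. We use three properties.

1. The affinity is upper semicontinuous under pointwise convergence, being an infimum of continuous expressions.
2. For absolutely continuous functions it equals $\int_0^1\sqrt{\mathcal E'\mathcal F'}$. Indeed, the sums decrease with $j$, and dyadic averages converge in $L^1$.
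3. Changing $u$ by $v$ changes the vector $(\sqrt{\Delta_I\mathcal E})_I$ by at most the energy norm of $v$. Indeed, its entries are the norms of mutually orthogonal projections of $u$.

Let $\xi,\tilde\xi$ be independent standard Gaussian variables, and put
$$\mathcal H_b=[\mathcal E(\cdot;e^{\xi b},u),\ \mathcal E(\cdot;e^{\tilde\xi b},u)].$$
All affinities below are at most $Ce^{C(|\xi|+|\tilde\xi|)}$. By Fatou's lemma, the first property therefore passes to expectations.

**Lemma 6.2.** *Let $b\in C_c^\infty(Q)$, let $\beta,\delta>0$, and let $0\le g(\xi,\tilde\xi)\le1$ be measurable. Put*
$$c=\cosh\beta\xi,\qquad\tilde c=\cosh\beta\tilde\xi,\qquad\theta=\frac{2\sqrt{c\tilde c}}{c+\tilde c}.$$
*There is $b_1\in C_c^\infty(Q)$, with $|b_1|\le\beta$ and support disjoint from that of $b$, such that*
$$\mathbb E(g\,\mathcal H_{b+b_1})\le\mathbb E(g\,\theta\,\mathcal H_b)+\delta.$$

*Proof.* We first show that $\mathcal E=\mathcal E(\cdot;e^{\xi b},u)$ is absolutely continuous. Consider the map $(x,y)\mapsto(x+s\chi(x,y),y)$. Here $\chi$ is a smooth cutoff, equal to $1$ on a compact subinterval of $\Sigma$ and supported away from $\operatorname{supp}b$ and the other sides. This map changes energies by a factor $1+O(s)$ and changes $u$ by $O(s)$ in $H^1$. So $\mathcal E$ is locally Lipschitz on $(0,1)$. It is continuous at $0$ because $\bigcap_{t>0}V_t=V_0$, and it vanishes near $1$. Being monotone, it is absolutely continuous.

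Place $p$ half-discs of radius $r_0=1/(2p)$ side by side on $\Sigma$, with $p$ so large that they miss $\operatorname{supp}b$. Let $\Psi$ act on each of them by $r\mapsto r_0(r/r_0)^c$ in polar coordinates, and let it be the identity elsewhere. Let $K_p$ have radial eigenvalue $1/c$ and angular eigenvalue $c$ in the half-discs, and equal $e^{\xi b}$ elsewhere. A change of variables gives
$$\mathcal E(t;K_p,u\circ\Psi)=\mathcal E(\Psi(t);e^{\xi b},u).$$
Define $\tilde\Psi$ and $\tilde K_p$ in the same way from $\tilde\xi$.

As $p\to\infty$, the energy of $u\circ\Psi-u$ tends to zero. On $\Sigma$, both maps tend uniformly to the identity. The function $(\Psi'\tilde\Psi')^{1/2}$ has period $1/p$ and mean
$$\int_0^1\sqrt{c\tilde c}\ s^{(c+\tilde c)/2-1}ds=\theta.$$
Hence, for continuous $v$ and $\tilde v$,
$$\int_0^1(v\circ\Psi)(\tilde v\circ\tilde\Psi)(\Psi'\tilde\Psi')^{1/2}\ \longrightarrow\ \theta\int_0^1v\tilde v .$$
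This extends to $L^2(0,1)$, because $v\mapsto(v\circ\Psi)\sqrt{\Psi'}$ is an isometry. The second and third properties now give
$$[\mathcal E(\cdot;K_p,u),\ \mathcal E(\cdot;\tilde K_p,u)]\ \longrightarrow\ \theta\,\mathcal H_b .$$
Fix $p$ so large that the expectation of $g$ times the left side is less than $\mathbb E(g\theta\mathcal H_b)+\delta$.

To return to scalar coefficients, let $\ell_k=\beta\operatorname{sign}\sin(k\log r)$ in the half-discs and $\ell_k=0$ elsewhere. In the conformal coordinates given by $\log r$ and the angle, this is a flat laminate.

We use the following facts from homogenization theory [15]. A laminate H-converges to the tensor with the harmonic mean across the layers and the arithmetic mean along them. H-convergence is local. It implies weak convergence of solutions and fluxes independently of the boundary conditions, and hence convergence of the minimal energies.

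In our case the two means are $1/c$ and $c$. So $\mathcal E(t;e^{\xi(b+\ell_k)},u)\to\mathcal E(t;K_p,u)$ for all $t$ and $\xi$. By upper semicontinuity, the required inequality holds strictly for some $\ell_k$ in place of $b_1$.

Finally, approximate $\ell_k$ almost everywhere by smooth functions that are bounded by $\beta$ and compactly supported in the open half-discs. The minimal energies converge again, and upper semicontinuity gives $b_1$. $\square$

Let $C_0(Q)$ be the space of continuous functions on $\overline Q$ that vanish on $\partial Q$.

**Theorem 6.3.** *For every $b$ in a dense $G_\delta$ subset of $C_0(Q)$, the following hold for consecutive orderings and every fixed $d$, as $h\to0$.*

*(a) For any upper triangular matrix polynomials $P_h$ of degree at most $d$ and any $\epsilon>0$,*
$$\mathbb P\big(\|(P_h-R_{rr})R_{rr}^{-1}\|_2<1-\epsilon\big)\to0 .$$

*(b) With exact PC coefficients, the condition number of $A_{rr}$ preconditioned by $R_{rr,d}^TR_{rr,d}$ tends to infinity in probability.*

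*Proof.* Start from $b\in C_c^\infty(Q)$ and apply Lemma 6.2 successively with $g=\theta^{k-1},\dots,\theta,1$. The perturbations have disjoint supports. We obtain $b'$ with $\|b'-b\|_\infty\le\beta$ and
$$\mathbb E\mathcal H_{b'}\le\mathbb E(\theta^k\mathcal H_b)+k\delta .$$
Since $\theta<1$ almost surely, the right side can be made arbitrarily small. Thus the sets $\{b:\mathbb E\mathcal H_b<1/j\}$ are dense in $C_0(Q)$. They are open by upper semicontinuity. By Baire's theorem, $\mathbb E\mathcal H_b=0$ on a dense $G_\delta$ set. Fix such a $b$.

Let $R_{\Delta\Delta}$ be the trailing block of $R_{rr}$ that belongs to the boundary nodes. Let $u_\Delta$ contain the values of $u$ at these nodes, and put $v_h(\xi)=R_{\Delta\Delta}(\xi)u_\Delta$. Galerkin convergence gives
$$\sum_{j\notin U(t)}v_h(\xi)_j^2\ \longrightarrow\ \mathcal E(t;e^{\xi b},u).$$
The limit is positive for $t=0$ and zero for $t=1$. Applying the Cauchy–Schwarz inequality on each dyadic interval, we find
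$$\limsup_{h\to0}|v_h(\xi)\cdot v_h(\tilde\xi)|\le\mathcal H_b=0\quad\text{almost surely}.$$
Let $C_h=\mathbb E(v_hv_h^T)$. Dominated convergence gives
$$\|C_h\|_2^2\le\|C_h\|_F^2=\mathbb E|v_h(\xi)\cdot v_h(\tilde\xi)|^2\to0 .$$

For (a), the vectors $P_{h,\Delta\Delta}(\xi)u_\Delta$ lie in a deterministic space of dimension at most $d+1$. The projection of $v_h$ onto that space has mean square at most $(d+1)\|C_h\|_2$, which tends to zero. The relative distance of $v_h$ from that space therefore tends to $1$ in probability. This distance is a lower bound for the norm of the trailing block of $(P_h-R_{rr})R_{rr}^{-1}$.

For (b), each PC coefficient of $v_h$ has squared norm at most $\|C_h\|_2$. Hence $R_{\Delta\Delta,d}(\xi)u_\Delta\to0$, and the smallest singular value of $R_{rr,d}R_{rr}^{-1}$ tends to zero for every $\xi$.

The largest singular value is at least the modulus of the first diagonal entry. The entry $(R_{rr})_{11}$ lies between $C^{-1}e^{-C|\xi|}$ and $Ce^{C|\xi|}$. Its PC truncations therefore stay in a compact set of nonzero polynomials. So the largest singular value is bounded away from zero in probability, which proves (b). $\square$
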